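# The false discovery rates of a frequentist to all orders: Nuisance parameters, dependence and discreteness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose a null hypothesis is rejected when its p-value is below $\alpha$. Under a prior, let $\delta_n$ be the probability that a rejected null is true, and $\epsilon_n$ the probability that an accepted null is false. DasGupta and Zhang expanded these rates to three terms for a scalar parameter, continuous i.i.d. data and fixed $\alpha$. They left open the cases of nuisance parameters, multivariate problems and dependent data. We obtain expansions of every order in all three cases, for hypotheses with a smooth boundary. The remainders are relative, and for similar tests they tend to zero whenever $\log(1/\alpha)=o(n)$ and $\alpha\le1/2$. In exponential families we compute three coefficients explicitly, identify a nonnegative cost of the nuisance parameters, and correct the published third coefficient. Finally, we remove continuity. The third order expansion holds in every nonlattice one-parameter family, while lattice families of any dimension require an explicit additional term.

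## 1. Introduction

Sorić [17] asked what fraction of statistical discoveries are false, and Benjamini and Hochberg [4] made this fraction an error criterion. When the parameter has a prior distribution, the long-run fraction is a conditional probability; see Storey [18]. We study its dependence on the sample size and the significance level.

Let $\theta$ range over an open subset of $\mathbb R^d$, with prior density $g$. Consider
$$H_0:\psi(\theta)\le0\quad\text{vs}\quad H_1:\psi(\theta)>0,$$
where $\psi$ is smooth and $\nabla\psi\neq0$ on $\Sigma=\{\psi=0\}$. Write the p-value as $1-\Phi(T_n)$ and put $z=\Phi^{-1}(1-\alpha)$. Define
$$A_n=P(H_0,\ T_n>z),\qquad \tilde A_n=P(H_1,\ T_n\le z),\qquad \lambda=P(H_1).$$
The two error rates are
$$\delta_n=\frac{A_n}{\lambda+A_n-\tilde A_n},\qquad \epsilon_n=\frac{\tilde A_n}{1-\lambda-A_n+\tilde A_n}.\tag{1}$$

DasGupta and Zhang [6] expanded (1) through order $n^{-3/2}$, with $d=1$ and $\alpha$ fixed. They treated the mean in a continuous exponential family and the median in a location family. We know of no later extension of their expansions. Related work includes Johnson and Truax [10] on the Bayes risk in one-parameter exponential families, Michel [13] on the efficiency of conditional tests, and Amari [1] on third order power losses. Moulin [14] gives lattice and nonlattice asymptotics for Neyman–Pearson tests against a fixed alternative.

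Section 2 gives an expansion of arbitrary order that is uniform in $\alpha$. Uniformity matters because multiple testing uses very small levels, at which an absolute remainder $O(n^{-2})$ can exceed $\delta_n$ itself. Section 3 treats exponential families with nuisance parameters, including discrete ones. Section 4 verifies the general conditions for vector means, Markov chains, Gaussian time series and the median. The longer calculations are in the Appendix.

The approximations of densities and tails that we use are classical in substance. They come from the saddlepoint method [5, 9, 16] and the normalizing transformations of Johnson [11] and Barndorff-Nielsen [3]. We prove the versions needed.

Some restrictions remain. Our applications with $d>1$ assume a compactly supported prior, and boundaries with corners are not covered. The results for discrete families are of third order, with $\alpha$ fixed.

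Throughout, smooth means $C^\infty$, and $c,C$ are positive constants that may change from line to line. Exponentially small means $O(e^{-cn})$, and $O(n^{-\infty})$ means $O(n^{-j})$ for every $j$. Bounds stated near a point are uniform in a neighborhood of it. With $Z\sim N(0,1)$ and $x_\pm=\max(\pm x,0)$, we write
$$\tau=1/n,\qquad v=z/\sqrt n,\qquad U=z-Z,\qquad M_j(z)=E(U_-^j).$$
In particular, $M_1(z)=\phi(z)-\alpha z$.

## 2. A general expansion

### 2.1. Conditions

Call random vectors $Y_n\in\mathbb R^k$ *of Laplace type* at $\theta^*$ if the following holds for $\theta$ near $\theta^*$. The law of $Y_n$ is the sum of an exponentially small measure and a measure on a fixed box with density
$$\{1+O(n^{-\infty})\}\,n^{k/2}\,b(\theta,y,\tau)\,e^{-nI(\theta,y)}.\tag{2}$$
Here $b>0$ and $I$ are smooth, including at $\tau=0$, and $I_{yy}$ is positive definite. The function $I(\theta,\cdot)$ has minimum zero at an interior point $m(\theta)$.

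Let $\Sigma_0=\Sigma\cap\operatorname{supp}g$, and fix an integer $N\ge1$. We assume the following.

**(A)** Near each $\theta^*\in\Sigma_0$ there are $Y_n$ of Laplace type and a smooth $H$ such that
$$T_n=\sqrt n\,H(Y_n,\tau)+O(n^{-\infty})$$
outside an event of exponentially small probability. The function $\Delta(\theta)=H(m(\theta),0)$ has the sign of $\psi$ and a nonzero gradient. On $\Sigma$, $T_n\Rightarrow N(0,1)$.

**(B)** $\Sigma_0$ is compact, and for each neighborhood $\mathcal O$ of $\Sigma_0$ there is $c>0$ such that
$$P\{\theta\notin\mathcal O,\ T_n\operatorname{sgn}\psi(\theta)\le c\sqrt n\}=O(e^{-cn}).$$

**(C)** Near $\Sigma_0$, $g$ has Lipschitz derivatives of order $N-1$, and $g$ is not identically zero on $\Sigma$.

If $\psi=\theta-\theta_0$ is scalar and $T_n$ is stochastically increasing in $\theta$, then (A) implies (B) for every prior. Indeed, it suffices to use (A) at one point on each side of $\theta_0$.

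We call the test *similar* if its p-value is exactly uniform for every $\theta\in\Sigma$. The following description of the power function is proved in the Appendix.

**Proposition 1.** *Under (A), there is a smooth $Q$ such that, for $\theta$ near $\theta^*$ and small $|v|$,*
$$P_\theta(T_n>\sqrt n\,v)=\Phi\{\sqrt n\,Q(\theta,v,\tau)+O(n^{-\infty})\}.\tag{3}$$
*On $\Sigma$, $Q=-v+O(v^2+\tau)$ and $\nabla_\theta Q(\theta,0,0)=\nabla\Delta(\theta)$.*

### 2.2. Expansion of the two error rates

**Theorem 1.** *Assume (A)–(C). Put $\omega=(1+|z|)/\sqrt n$ if the test is similar, and $\omega=(1+|z|)^3/\sqrt n$ otherwise. There is $\eta>0$ such that, uniformly over all $n$ and $\alpha$ with $\omega\le\eta$,*
$$\delta_n=\sum_{j=1}^N\frac{c_j(z)}{n^{j/2}}+O\Big(\frac{M_1(z)}{\sqrt n}\,\omega^N\Big),\qquad
\epsilon_n=\sum_{j=1}^N\frac{\tilde c_j(z)}{n^{j/2}}+O\Big(\frac{M_1(-z)}{\sqrt n}\,\omega^N\Big).\tag{4}$$
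*The same expansions hold for $A_n$ and $\tilde A_n$, with coefficients $a_j$ and $\tilde a_j$. With $dS$ denoting surface measure,*
$$a_1=\Lambda M_1(z),\qquad \tilde a_1=\Lambda M_1(-z),\qquad \Lambda=\int_{\Sigma_0}\frac{g}{|\nabla\Delta|}\,dS>0,$$
*and*
$$\lambda c_j=a_j+\sum_{i<j}(\tilde a_i-a_i)c_{j-i},\qquad (1-\lambda)\tilde c_j=\tilde a_j-\sum_{i<j}(\tilde a_i-a_i)\tilde c_{j-i}.\tag{5}$$

Thus $N$ terms give relative error $O(\omega^N)$.

*Proof.* Cover $\Sigma_0$ by finitely many boxes, in local coordinates $(\psi,\xi)$, on which (3) holds and $Q_\psi>0$. Split $g$ by a smooth partition of unity. By (B), the part away from $\Sigma_0$ contributes $O(e^{-cn})$. This is negligible, because $M_1(\pm z)\ge e^{-cn/2}$ when $\eta$ is small.

We may therefore expand $A_n$ and $\tilde A_n$ for a piece $g$ with compact support in one box, absorbing the Jacobian into $g$. Dropping the remainder in (3) changes the power and its complement by factors $1+O(n^{-\infty})$. Put
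$$\zeta=-\sqrt n\,Q(0,\xi,v,\tau),\qquad u=Q(\psi,\xi,v,\tau)-Q(0,\xi,v,\tau).$$
Since $u$ increases with $\psi$, we can define $G(u)=\int_0^\psi g(x,\xi)\,dx$, extended as a constant on each side of the box. The power is $P\{(\zeta-Z)/\sqrt n<u\}$. By Fubini's theorem, up to the errors already described,
$$A_n=\int E\Big[G\Big(\frac{\zeta-Z}{\sqrt n}\Big)_-\Big]d\xi,\qquad
\tilde A_n=\int E\Big[G\Big(\frac{\zeta-Z}{\sqrt n}\Big)_+\Big]d\xi.\tag{6}$$

The function $G(u)/u=\int_0^1G'(xu)\,dx$ has bounded Lipschitz derivatives through order $N-1$, jointly in $(u,v,\tau)$. Taylor's theorem gives, for all real $y$,
$$\sqrt n\,G(y/\sqrt n)=y\Big\{\sum_{j=1}^N\frac{\Pi_j(y,z,\xi)}{n^{(j-1)/2}}+O\Big(\frac{(1+|y|+|z|)^N}{n^{N/2}}\Big)\Big\}.\tag{7}$$
Here $\Pi_j$ is a polynomial of degree at most $j-1$ in $(y,z)$, and $\Pi_1=g/\Delta_\psi$ at $(0,\xi)$. We also use the bound
$$|M_l^{(r)}(z')|\le C(1+|z|)^{l-1+r}M_1(z)\qquad\text{for } |z'-z|=O\{(1+|z|)^{-1}\},\tag{8}$$
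valid for fixed $l\ge1$ and $r\ge0$. It follows from $M_l'=-lM_{l-1}$, with $M_0=1-\Phi$, together with $M_l(z)\asymp\phi(z)(1+z)^{-l-1}$ for $z\ge0$ and $M_l(z)\asymp(1+|z|)^l$ for $z\le0$.

For a similar test, (3) gives $\zeta=z+O(n^{-\infty})$, so we may take $\zeta=z$. Then (6)–(8) give the expansions of $A_n$ and $\tilde A_n$, with
$$a_j=\int E\{U_-\Pi_j(U,z,\xi)\}\,d\xi,\qquad \tilde a_j=\int E\{U_+\Pi_j(U,z,\xi)\}\,d\xi.\tag{9}$$

For a general test, expand $Q(0,\xi,v,\tau)+v=O(v^2+\tau)$. This expands $\zeta-z$ in powers $n^{-i/2}$, $i\ge1$, with polynomial coefficients of degree at most $i+1$ in $z$. After multiplication by $1+|z|$, the $i$th term and the remainder starting there are $O(\omega^i)$. Inserting (7) in (6) expresses $A_n$ through the $M_l(\zeta)$. Expand these about $z$ and use (8). The same argument with $-\zeta$ and $-z$ handles $\tilde A_n$.

Now sum over the boxes. In both cases,
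$$|a_j|n^{-j/2}\le Cn^{-1/2}M_1(z)\,\omega^{j-1}\le C\omega^j,$$
and likewise for $\tilde a_j$ with $M_1(-z)$. By (C), $0<\lambda<1$. For small $\eta$ we can therefore expand the reciprocals of the denominators in (1), which gives (4) and (5). $\square$

### 2.3. Small significance levels

DasGupta and Zhang asked for what sample sizes $\delta_n\le\alpha$. Theorem 1 shows that one sample size suffices for an exponentially wide range of levels.

**Corollary 1.** *For a similar test satisfying (A)–(C), there is $c>0$ such that*
$$\sup_{e^{-cn}\le\alpha\le1/2}\frac{\delta_n}{\alpha}=\frac\Lambda\lambda\sqrt{\frac2{\pi n}}+O(n^{-1}).$$

*Proof.* Take $N=1$. For $z\ge0$, the function $M_1(z)/\alpha=E(Z-z\mid Z>z)$ decreases from $\sqrt{2/\pi}$ and is $O\{(1+z)^{-1}\}$. $\square$

**Remark.** The range $\log(1/\alpha)=o(n)$ for $\delta_n\sim c_1/\sqrt n$ cannot be enlarged. Take $N(\theta,1)$ data, a standard normal prior, $T_n=\sqrt n\bar X$ and a fixed $v>0$. Then $A_n\sim\phi(0)M_1(z)/\sqrt n$, but the rejection probability tends to $1-\Phi(v)$ instead of $\lambda=1/2$.

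## 3. Exponential families with nuisance parameters

Let $X_1,\dots,X_n$ be i.i.d. from a minimal exponential family $e^{\theta\cdot x-K(\theta)}\nu(dx)$ with open natural parameter space. Write $\theta=(\psi,\chi)$, with $\psi$ scalar, and split $Y_n=\bar X=(Y_{n1},Y_{n2})$ accordingly. The uniformly most powerful unbiased (UMPU) test of $\psi\le0$ rejects for large $Y_{n1}$, conditionally on $Y_{n2}$. It randomizes at atoms and is similar.

We use the parameters $(\psi,\mu)$, where $\mu=E_\theta Y_{n2}$. They are smooth coordinates and range over a product of open sets [2, Chapter 8]. Let $g$ be the prior density in these coordinates, and put
$$F(\psi,\mu)=\min_\chi\{K(\psi,\chi)-\chi\cdot\mu\},\qquad V(\psi,\mu)=K_{\chi\chi}=-F_{\mu\mu}^{-1}.$$
At $(0,\mu)$, define $\sigma^2=F_{\psi\psi}$, $\rho_j=\sigma^{-j}\partial_\psi^jF$ and
$$\mathcal N=\frac{\operatorname{tr}\{(V^{-1}V_\psi)^2\}}{4\sigma^2}+\frac{3\,(\nabla_\mu\sigma)^{\top}V\,\nabla_\mu\sigma}{2\sigma^2}\ \ge0.\tag{10}$$
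When $d=1$, we have $F=K$ and $\mathcal N=0$, and integrals over $\mu$ are omitted.

In this section we assume (C). If $d>1$, we also assume that $g$ has compact support.

### 3.1. Continuous families

**Theorem 2.** *Suppose that some convolution power of the law of $X_1$ has a nonzero absolutely continuous part. Then Theorem 1 holds for the UMPU test, with $\omega=(1+|z|)/\sqrt n$. If $N\ge3$, then for $j=1,2,3$,*
$$a_j=\int E\{U_-\pi_j(U)\}\,d\mu,\qquad \tilde a_j=\int E\{U_+\pi_j(U)\}\,d\mu,$$
*where, with $g$ and its derivatives evaluated at $(0,\mu)$,*
$$\begin{aligned}
\pi_1(y)&=\frac g\sigma,\qquad \pi_2(y)=\frac{g_\psi}{2\sigma^2}\,y-\frac{g\rho_3}{6\sigma}(y+z),\\
\pi_3(y)&=\frac{g_{\psi\psi}}{6\sigma^3}\,y^2-\frac{g_\psi\rho_3}{6\sigma^2}\,y(y+z)\\
&\quad+\frac g\sigma\Big\{\frac{\rho_3^2}{72}(5y^2+9yz+6z^2-2)-\frac{\rho_4}{24}(y^2+yz+z^2-1)+\mathcal N\Big\}.
\end{aligned}\tag{11}$$

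Without $\mathcal N$, these are the one-parameter formulae for the function $F(\cdot,\mu)$, integrated over $\mu$. The remaining effect of the nuisance parameters first appears at third order, and it never decreases $c_3$ or $\tilde c_3$.

For $d=1$, (11) agrees with formulae (23) and (24) of [6] except in one term. The coefficient of $\phi(z)g/\sigma$ in $a_3$ and $\tilde a_3$ should be
$$\frac{\rho_3^2(5z^2+2)}{18}-\frac{\rho_4(3z^2+1)}{24},\tag{12}$$
in place of $\rho_3^2(1+16z^2-z^4)/36-\rho_4(5z^2-1)/24$. Example 1 confirms the need for a correction by an independent calculation.

### 3.2. Families without a density

For a discrete nonlattice law, the Edgeworth expansion through order $1/n$ can fail; see [8]. Nevertheless, the expansion of $\delta_n$ survives.

**Theorem 3.** *Fix $\alpha$, take $N=3$, and use the UMPU test.*

*(i) If $d=1$ and $X_1$ is nonlattice, the three-term expansions of Theorem 2 hold with the same coefficients and remainder $o(n^{-3/2})$.*

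*(ii) Suppose $X_1\in\mathbb Z^d$ and the differences of its possible values generate $\mathbb Z^d$. Let $\gamma_n=\gamma_n(Y_{n2})$ be the probability of rejection at the critical value. Then the expansions hold with remainder $o(n^{-3/2})$ after $\mathcal N$ is replaced by*
$$\mathcal N+\frac1{\sigma^2}E_{0,\mu}\Big\{\frac{\gamma_n(1-\gamma_n)}2-\frac1{24}\Big\}.\tag{13}$$

*(iii) If $d=1$ and $\alpha\ne1/2$, then $\delta_n$ has a three-term expansion with constant coefficients and remainder $o(n^{-3/2})$ if and only if $X_1$ is nonlattice.*

Part (ii) includes the randomized Fisher exact test for a multinomial $2\times2$ table.

### 3.3. Examples

**Example 1.** Let $X_i$ be exponential with rate $1-\psi$, so that $\sigma=1$, $\rho_3=2$ and $\rho_4=6$. Let $\alpha=1/2$, and let $g=g_0$ near zero. The critical value of $S_n=\sum X_i$ is the gamma median $k=n-1/3+O(n^{-1})$. Up to an exponentially small error,
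$$\frac{A_n}{g_0}=\frac{E_0(S_n-k)_+}{k}=\frac1k\Big\{\frac{n-k}2+\frac{k^ne^{-k}}{\Gamma(n)}\Big\}.$$
Stirling's formula gives
$$\frac{A_n}{g_0}=\frac{\phi(0)}{\sqrt n}+\frac1{6n}+\frac{7\phi(0)}{36\,n^{3/2}}+O(n^{-2}).$$
Formula (12) gives $7/36$, whereas the formula in [6] gives $13/36$.

**Example 2.** For a normal variance with unknown mean, (10) gives $\mathcal N=1/2$. This is the loss of one degree of freedom, since $(n-1)^{-1/2}=n^{-1/2}\{1+1/(2n)+\cdots\}$. For the one-sided $t$ test, $\sigma^2=\mu$, $V=2\mu^2$ and $V_\psi=0$, so $\mathcal N=3/4$.

**Example 3.** Test $p\le1/2$ for Bernoulli data, with a uniform prior on $p$ and $\alpha=1/2$. Theorem 3 gives
$$A_n=\frac{\phi(0)}{2\sqrt n}\Big\{1+\frac{2\gamma_n(1-\gamma_n)-3/4}{n}+o(n^{-1})\Big\},$$
where $\gamma_n=0$ for odd $n$ and $\gamma_n=1/2$ for even $n$. This agrees with the exact value $\Gamma(m+1/2)/(4\sqrt\pi\,m!)$, where $m=\lceil n/2\rceil$.

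## 4. Other statistics and dependent data

Call a collection of laws on $\mathbb R^k$ *uniformly spread* if there is $c>0$ such that each law dominates $c$ times a probability density that is bounded by $1/c$ and supported in $\{|x|\le1/c\}$. The assumptions below are required locally uniformly in $\theta$.

**Theorem 4.** *In each of the following cases, $Y_n$ is of Laplace type at every $\theta$.*

*(a) Independent data. Here $Y_n=S_n/n$, with $S_n=\sum h(X_i)$ and $X_i$ i.i.d. The function $E_\theta e^{s\cdot h(X_1)}$ is finite and smooth in $(\theta,s)$ for complex $s$ near zero. For some $l$, the laws of $S_l$ are uniformly spread.*

*(b) Markov chains. Here $Y_n=S_n/n$, with $S_n=\sum h(X_{i-1},X_i)$, $h$ bounded and $X_0$ fixed. The transition density, relative to a probability measure, is bounded above and away from zero, and is smooth in $\theta$ in the supremum norm. For some $l$, the laws of $S_l$ given arbitrary values of $(X_0,X_l)$ are uniformly spread.*

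*(c) Gaussian time series. Here $Y_n=(n^{-1}\sum_{i\le n-j}X_iX_{i+j})_{0\le j<k}$ for a centered stationary Gaussian process. The function $f_\theta(x)=\sum_j\operatorname{Cov}_\theta(X_0,X_j)e^{ijx}$ is positive, and is smooth in $\theta$ in the norm $\|f\|=\sum_j|\hat f(j)|e^{a|j|}$ for some $a>0$.*

*(d) The median. Here $Y_n=X_{(\lfloor n/2\rfloor+1)}$ for an i.i.d. sample from $f(x-\theta)$, where $f$ is positive and smooth near its median zero. Even and odd $n$ are taken separately.*

*Let $T_n=\sqrt nH(Y_n)$, where $H$ is continuous, and smooth near $m(\Sigma)$. Suppose that $H\circ m$ has the sign of $\psi$, and that on $\Sigma$ it has nonzero gradient and $T_n$ has asymptotic variance one. Then Theorem 1 holds for every compactly supported prior satisfying (C). For the median test $T_n=2f(0)\sqrt n\,Y_n$ of $\theta\le0$, compact support is unnecessary.*

Case (c) includes the causal invertible Gaussian ARMA models.

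**Example 4.** For a stationary Gaussian AR(1) process with unknown innovation variance, test $\varphi\le\varphi_0$ by
$$T_n=\sqrt n(\hat\varphi-\varphi_0)/(1-\varphi_0^2)^{1/2},$$
where $\hat\varphi$ is the sample autocorrelation at lag one. Then (4) holds with $\Lambda=(1-\varphi_0^2)^{1/2}g_1(\varphi_0)$, where $g_1$ is the marginal prior density of $\varphi$.

**Example 5.** Let $X_i=\theta+e_i\in\mathbb R^d$. Suppose the i.i.d. errors have a density, mean zero, identity covariance and a finite moment generating function near zero. Test $|\theta|\le1$ by $T_n=\sqrt n(|\bar X|-1)$. Then (4) holds with $\Lambda=\int_{|\theta|=1}g\,dS$.

## Appendix: Details of the expansions

### A.1. Proof of Proposition 1

**Lemma 1.** *Suppose a density on an interval about zero is proportional to $\{1+O(n^{-\infty})\}B(w,\tau)e^{-nw^2/2}$, with $B>0$ smooth. For small $|w|$, its upper tail is*
$$1-\Phi\{\sqrt n\,W+O(n^{-\infty})\},\qquad W=w+\tau R(w,\tau),$$
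*where $R$ is smooth and $R(w,0)=-w^{-1}\log\{B(w,0)/B(0,0)\}$. Smooth dependence on additional parameters is preserved. The conclusion also holds after an exponentially small change in the law.*

*Proof.* The derivative of $\Phi(\sqrt nW)$ is proportional to $Be^{-nw^2/2}$ if
$$-wR-\tau R^2/2+\log(1+\tau R_w)=\log B+C(\tau).$$
Solve this in powers of $\tau$. The $j$th equation says that $-wR_j$ equals $C_j$ plus a smooth function already determined. Choose $C_j$ so that this sum vanishes at $w=0$. Division by $w$ then gives a smooth $R_j$. By Borel's lemma, there is a smooth $R$ with these Taylor coefficients in $\tau$.

The two densities are now proportional up to a factor $1+O(n^{-\infty})$, and both have mass $1-O(e^{-cn})$ near zero. Hence their upper tails, and their lower tails, agree up to such a factor and an additive $O(e^{-cn})$. For $w^2<c$, the additive error can be absorbed into the factor. Apply $\Phi^{-1}$ to the smaller tail. $\square$

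Since $\nabla\Delta\ne0$, we can use $x=H(y,\tau)$ and $k-1$ of the original variables as local coordinates. This preserves the form (2), because a smooth change of order $\tau$ in $I$ can be absorbed into $b$. Integrate out the other $k-1$ variables by Laplace's method, with $(\theta,x)$ as parameters. The resulting series in $\tau$ has smooth coefficients. By Borel's lemma, $H(Y_n,\tau)$ is therefore of Laplace type, with some rate $I_1(\theta,x)$ minimized at $x=\Delta(\theta)$.

The variable $w=\operatorname{sgn}(x-\Delta)\sqrt{2I_1}$ is a smooth coordinate, so Lemma 1 gives (3) with $Q=-W$ at $x=v$. The remainder in (A) is handled by moving $v$ up and down by $O(n^{-\infty})$.

Finally, $Q(\theta,v,0)=\{\Delta(\theta)-v\}q(\theta,v)$ with $q>0$ smooth. The standard normal limit forces $q(\theta,0)=1$ on $\Sigma$, which gives the remaining assertions. $\square$

### A.2. Proof of Theorem 4

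**Step 1: Fourier inversion.** Suppose that, after removal of an exponentially small measure, the law of $nY_n$ has a Laplace transform $L_n$ with the following properties. For complex $s$ near zero,
$$L_n(s)=e^{n\kappa(s)+\kappa_1(s)}+O(e^{n\kappa(\operatorname{Re}s)-cn}).\tag{14}$$
For real $s$ near zero and each $r>0$,
$$\int_{|t|>r}|L_n(s+it)|\,dt=e^{n\kappa(s)}O(n^{-\infty}).\tag{15}$$
Here $\kappa,\kappa_1$ are smooth in $(\theta,s)$, analytic in $s$ and real for real $s$. Also $\kappa(0)=0$, and $\kappa_{ss}(0)$ is positive definite.

Solve $\kappa_s(s)=y$ and put $I=s\cdot y-\kappa(s)$. By inversion, the density at $y$ is
$$e^{-nI}\Big[\Big(\frac n{2\pi}\Big)^k\int_{|t|\le r}e^{n\{\kappa(s+it)-\kappa(s)-it\cdot y\}+\kappa_1(s+it)}dt+O(n^{-\infty})\Big].\tag{16}$$
For small $r$, the integrand is bounded by $Ce^{-cn|t|^2}$. Rescale $t$ by $\sqrt n$ and expand. Odd terms integrate to zero, leaving a series in $\tau$ with smooth coefficients. Borel's lemma gives (2), with
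$$b(\theta,y,0)=(2\pi)^{-k/2}e^{\kappa_1(s)}\{\det\kappa_{ss}(s)\}^{-1/2}.$$

**Step 2: Cases (a) and (b).** In (a), the full transform is $e^{n\kappa}$. In (b), we use Nagaev's method [15]. By Doeblin's condition, the transition operator on bounded functions has the simple eigenvalue one, and the rest of its spectrum lies in a smaller disc. Multiplying its kernel by $e^{s\cdot h}$ is an analytic perturbation, smooth in $\theta$. The perturbed eigenvalue and projection give (14) for the full transform.

Divide the sum into $q=\lfloor n/l\rfloor$ blocks and a remainder. In (b), condition on the endpoints of the blocks. The block sums are then independent. By the spread condition, we may mark each block independently with probability $c$, so that a marked block is drawn from a bounded density with bounded support. Such densities have covariance bounded below. Hence $\kappa_{ss}(0)=\lim n^{-1}\operatorname{Var}S_n$ is positive definite.

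Remove the exponentially unlikely event that fewer than $cq/2$ blocks are marked. By the Cauchy–Schwarz inequality, (14) is preserved for small $|s|$.

After a real exponential tilt, the marked densities still have uniformly bounded heights and supports. Their characteristic functions are therefore bounded in $L^2$, and bounded in modulus by some $\varrho<1$ on $|t|>r$. Given the marks and endpoints, use two marked factors for integrability and bound the others by $\varrho$. Averaging gives (15).

**Step 3: Case (c).** Let $\mathbf T(f)$ be the $n\times n$ Toeplitz matrix of $f$, and let $q_s(x)=\sum_js_j\cos jx$. For small $s$,
$$\log L_n(s)=\sum_{m\ge1}\frac{2^m}{2m}\operatorname{tr}\big[\{\mathbf T(f_\theta)\mathbf T(q_s)\}^m\big].$$
Counting indices, as in Kac [12], shows that the trace equals
$$\sum_{l_1+\dots+l_{2m}=0}\hat f_\theta(l_1)\hat q_s(l_2)\cdots\hat f_\theta(l_{2m-1})\hat q_s(l_{2m})\,(n-D)_+,$$
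where $D\le\sum|l_i|$ is the range of the partial sums. Now $(n-D)_+=n-D+O(e^{a(D-n)})$. If $2\|f_\theta\|\|q_s\|\le1/2$, summation gives
$$\log L_n=n\kappa+\kappa_1+O(e^{-an}).$$
Both coefficients are norm-convergent power series in $(f_\theta,q_s)$, so they have the required smoothness. Moreover, $\kappa=-(4\pi)^{-1}\int_{-\pi}^{\pi}\log(1-2f_\theta q_s)$ has a positive definite Hessian. This proves (14).

Under a small real tilt $s$, the data are Gaussian with a covariance matrix $\mathbf C$ whose eigenvalues lie in $[c,C]$. The eigenvalues $e_j$ of $\mathbf C^{1/2}\mathbf T(q_t)\mathbf C^{1/2}$ satisfy $\max|e_j|\le C|t|$ and $\sum e_j^2\ge cn|t|^2$. Thus a fixed fraction of them exceed $c|t|$ in modulus, and
$$\frac{|L_n(s+it)|}{L_n(s)}=\prod_j(1+4e_j^2)^{-1/4}\le(1+c|t|^2)^{-cn}.$$
This proves (15).

**Step 4: Case (d) and the conclusion.** Let $F_0$ be the distribution function of $f$, and $j=\lfloor n/2\rfloor+1$. The median has density
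$$n\binom{n-1}{j-1}\{F_0^{j-1}(1-F_0)^{n-j}f\}(y-\theta).$$
Along each parity, Stirling's series gives (2), with $I=-\frac12\log\{4F_0(1-F_0)\}$ evaluated at $y-\theta$. Binomial tail bounds control the mass outside the box.

In all four cases, (A) now holds. Near any parameter outside $\Sigma$, the concentration of $Y_n$ and the continuity of $H$ give the bound required in (B). Compactness makes this bound uniform. For the median test, use monotonicity instead. $\square$

### A.3. Proof of Theorem 2

**Step 1: The conditional density.** Theorem 4(a) applies. The integral in (16) depends only on the maximum likelihood estimate, so $b$ can be chosen free of $\theta$.

Fix $y_2=\mu$ and write $y_1=F_\psi(s,\mu)$. Suppressing $\mu$, put
$$\tfrac12w^2=F(\psi)-F(s)-(\psi-s)F_\psi(s),\qquad \operatorname{sgn}w=\operatorname{sgn}(s-\psi),\qquad \ell=-\tfrac12\log\det V.$$
Then $I-w^2/2$ is free of $y_1$, and $dy_1/dw=w/(s-\psi)$. Also $\det K_{\theta\theta}=F_{\psi\psi}\det V$. The conditional density obtained from the smooth expression in (2) therefore satisfies Lemma 1, with
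$$\frac{B(w,0)}{B(0,0)}=\frac{w\,e^{\ell(s)-\ell(\psi)}}{(s-\psi)F_{\psi\psi}(s)^{1/2}}.\tag{17}$$
We call it the *smooth conditional density*, and write $W(\psi,s,\tau)$ for its normalizing transformation.

**Step 2: Conditions (A) and (B).** Fix $\theta^*\in\Sigma$. Under $\theta^*$, the conditional weight, given $Y_{n2}$, of the exponentially small component has expectation $O(e^{-cn})$. By Markov's inequality, this weight is at most $e^{-cn/2}$ outside an event $\mathcal E$ of probability $O(e^{-cn/2})$. The Cauchy–Schwarz inequality gives
$$P_\theta(\mathcal E)\le P_{\theta^*}(\mathcal E)^{1/2}e^{Cn|\theta-\theta^*|^2},$$
which is exponentially small near $\theta^*$. Lemma 1 now gives (A), with $H=W(0,s,\tau)$ and $\Delta=\sigma\psi+O(\psi^2)$.

For $d=1$, monotonicity gives (B). For $d>1$, fix $(\psi',\mu')$ with $\psi'>0$. The preceding argument at $(0,\mu')$ provides $\psi_1\in(0,\psi')$ and $\eta,c>0$ with
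$$P_{\psi_1,\mu'}(T_n\le\eta\sqrt n)=O(e^{-cn}).$$
Let $r_n(\psi,y_2)$ be the conditional probability of this event. It is free of $\mu$ and nonincreasing in $\psi$.

By (2), on a small ball about $\mu'$ the law of $Y_{n2}$ under $(\psi_1,\mu')$ dominates $e^{-cn/2}$ times Lebesgue measure. So the integral of $r_n(\psi_1,\cdot)$ over this ball is $O(e^{-cn/2})$. For parameters near $(\psi',\mu')$, the law of $Y_{n2}$ is carried by the ball and has a polynomially bounded density, apart from exponentially small mass. Hence $P_\theta(T_n\le\eta\sqrt n)$ is exponentially small there. Negative $\psi'$ is treated symmetrically, and compactness gives (B).

**Step 3: The conditional power.** To identify the coefficients we may fix $z$. The level $\alpha$ test based on the smooth conditional density has power
$$\beta^\circ(\psi,\mu)=\Phi(-z+\sqrt n\,u)+O(n^{-\infty}),\qquad u=W(0,s,\tau)-W(\psi,s,\tau),$$
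where $s$ solves $W(0,s,\tau)=v$.

For this calculation, rescale so that $\sigma=1$. Give $\tau$ degree two and the other variables degree one, and let dots denote terms of higher degree. Taylor expansion and (17) give
$$w=(s-\psi)\Big\{1+\frac{\rho_3}6(2s+\psi)+\frac{\rho_4}{24}(3s^2+2s\psi+\psi^2)-\frac{\rho_3^2}{72}(2s+\psi)^2+\cdots\Big\},$$
and, at $\psi=s=\tau=0$,
$$R=\frac{\rho_3}6-\ell_\psi,\qquad \partial_\psi R=\frac{\rho_4}{24}-\frac{\rho_3^2}{18}+\frac{\rho_3\ell_\psi}6-\frac{\ell_{\psi\psi}}2,$$
where $s$ is held fixed in the derivative. Consequently $s=v-\rho_3v^2/3-(\rho_3/6-\ell_\psi)\tau+\cdots$, and
$$u=\psi\Big\{1+\frac{\rho_3}6(\psi+v)+\frac{\rho_4}{24}(\psi^2+\psi v+v^2-\tau)-\frac{\rho_3^2}{72}(\psi^2+3\psi v+4v^2-2\tau)+\frac{\tau\ell_{\psi\psi}}2+\cdots\Big\}.$$
Inverting and restoring $\sigma$, we obtain
$$\sigma\psi=u\Big\{1-\frac{\rho_3}6(u+v)+\frac{\rho_3^2}{72}(5u^2+9uv+6v^2-2\tau)-\frac{\rho_4}{24}(u^2+uv+v^2-\tau)-\frac{\tau\ell_{\psi\psi}}{2\sigma^2}+\cdots\Big\}.$$
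Insert this in $G=g\psi+g_\psi\psi^2/2+g_{\psi\psi}\psi^3/6+O(\psi^4)$ and use (9). For the power function $\beta^\circ$, the result is (11) with $-\ell_{\psi\psi}/(2\sigma^2)$ in place of $\mathcal N$.

**Step 4: Averaging over the nuisance statistic.** Put $\psi=t/\sqrt n$. By (3) and (B), the range $|t|>\log n$ contributes $O(n^{-\infty})$. In the remaining range the actual power is $E_{\psi,\mu}\beta^\circ(\psi,Y_{n2})+O(n^{-\infty})$, with the expectation restricted to a neighborhood of $\mu$.

The vector $Y_{n2}-\mu$ has mean zero, covariance $V(\psi,\mu)/n$ and third absolute moment $O(n^{-3/2})$. Taylor expansion of $\Phi(-z+\sqrt n\,u)$ in $\mu$ therefore gives
$$E_{\psi,\mu}\beta^\circ(\psi,Y_{n2})=\beta^\circ(\psi,\mu)+\frac1{2n}\operatorname{tr}\{V\nabla_\mu^2\Phi(\sigma t-z)\}+O(n^{-3/2}\log^Cn).\tag{18}$$
We have $\int_{-\infty}^0\Phi(\sigma t-z)\,dt=M_1(z)/\sigma$ and $\int_0^\infty\Phi(z-\sigma t)\,dt=M_1(-z)/\sigma$. Thus (18) adds $\frac\sigma2\operatorname{tr}(V\nabla_\mu^2\sigma^{-1})$ inside the braces in (11).

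Since $V^{-1}=-F_{\mu\mu}$, differentiation yields
$$-\frac{\ell_{\psi\psi}}{2\sigma^2}=\frac{\operatorname{tr}(V\nabla_\mu^2\sigma^2)+\operatorname{tr}\{(V^{-1}V_\psi)^2\}}{4\sigma^2},$$
$$\frac\sigma2\operatorname{tr}(V\nabla_\mu^2\sigma^{-1})=-\frac{\operatorname{tr}(V\nabla_\mu^2\sigma^2)}{4\sigma^2}+\frac{3(\nabla_\mu\sigma)^\top V\nabla_\mu\sigma}{2\sigma^2}.$$
Their sum is $\mathcal N$. $\square$

### A.4. Proof of Theorem 3

**Step 1: Nonlattice families.** We express the power through the expectation of a Lipschitz function. The principle that smooth test functions can replace Cramér's condition is familiar from Götze and Hipp [7].

Center $X_1$ under $\psi=0$. Its support has at least three points, so every nonzero nonnegative polynomial of degree at most four has positive expectation. Its moments of orders $0,\dots,4$ therefore lie in the interior of the moment cone. Compactly supported densities generate a dense convex subcone, which contains that interior. Choose such a density with the same four moments, and mark quantities in its exponential family by a star. Theorem 2 applies to this family, with the same prior and the same coefficients.

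Let $S_n=\sum X_i$, $\mathcal M(s)=E_0e^{sX_1}$ and $L(x)=e^{\psi x}\mathcal M(\psi)^{-n}$. For $\psi<0$, the power is
$$\beta_n(\psi)=\max_x\,L(x)\{\alpha-D(x)\},\qquad D(x)=E_0(1-e^{\psi(S_n-x)})_+.\tag{19}$$
This is the dual form of the Neyman–Pearson lemma. Indeed, a test $\varphi$ with $E_0\varphi=\alpha$ has power
$$L(x)\big[\alpha-E_0\{\varphi\,(1-e^{\psi(S_n-x)})\}\big]\ge L(x)\{\alpha-D(x)\},$$
and our test attains equality at its critical value. In both families we may therefore restrict the maximum to $|x|\le C\sqrt n$.

With $s=n^{-1/2}+iy$, Laplace inversion gives
$$D(x)=\frac{|\psi|}{2\pi}\int\frac{\mathcal M(s)^ne^{-sx}}{s(s+|\psi|)}\,dy,\qquad
|D-D_*|\le C|\psi|\int\frac{|\mathcal M(s)^n-\mathcal M_*(s)^n|}{|s|^2}\,dy.\tag{20}$$
We claim that the last integral is $o(n^{-1/2})$. For $|y|\le r$ with $r$ small, its numerator is at most $Cn|s|^5e^{-cny^2}$, so this range contributes $O(n^{-1})$. Each fixed range $r\le|y|\le R$ contributes an exponentially small amount, because both laws are nonlattice.

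For the rest, note that $f_n(y)=|\mathcal M(s)/\mathcal M(n^{-1/2})|^{2\lfloor n/2\rfloor}$ is a nonnegative characteristic function. The kernel $k(y)=(1-|y|/r)_+$ has a nonnegative Fourier transform. Hence, for every $y_0$,
$$\int k(y-y_0)f_n(y)\,dy\le\int k(y)f_n(y)\,dy\le Cn^{-1/2}.$$
The same holds in the starred family. Since $\mathcal M(n^{-1/2})^n$ and $\mathcal M_*(n^{-1/2})^n$ are bounded, $|y|>R$ contributes at most $C/(R\sqrt n)$ to the integral in (20). Letting $R\to\infty$ proves the claim.

For $-r\le\psi=t/\sqrt n<0$ and $|x|\le C\sqrt n$, we have $L\le Ce^{-ct^2}$ and $|L-L_*|\le Cn^{-3/2}e^{-ct^2}$. By (19), uniformly in this range,
$$|\beta_n(\psi)-\beta_{n*}(\psi)|\le o(n^{-1})e^{-ct^2}.$$
Both powers are exponentially small for $\psi<-r$. Integration gives $A_n-A_{n*}=o(n^{-3/2})$. Reflection, with $\alpha$ replaced by $1-\alpha$, treats $\tilde A_n$. This proves (i).

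**Step 2: Lattice families.** Invert over $[-\pi,\pi]^d$. The characteristic function has modulus one there only at zero, so the calculation in (16) applies. Thus $n^dP_\theta(Y_n=y)$ has the form (2), and the smooth conditional density of A.3 is still defined.

Fix $Y_{n2}=y_2$ and write this density as $p_\psi(x)$, where $x=ny_1$. Uniformly for small $|\psi|$ and for $y_2$ in compact sets,
$$\sup|p_\psi^{(j)}|=O(n^{-(j+1)/2}),\qquad \int|p_\psi^{(j)}|=O(n^{-j/2}),\qquad \frac{p_\psi'}{p_\psi}=\psi+\frac{p_0'}{p_0}.\tag{21}$$
The conditional mass outside the box is exponentially small, since the conditioning event has probability of order $n^{-(d-1)/2}$ under $(\psi,y_2)$. Inside the box, the conditional masses are $p_\psi(x)\{1+O(n^{-\infty})\}$. The normalizing constants agree by (21) and the Euler–Maclaurin formula.

Let $k$ be the critical value and $\gamma$ the randomization probability. Put $k'=k+\frac12-\gamma$ and $e(\gamma)=\gamma(1-\gamma)/2-1/24$. The midpoint Euler–Maclaurin formula gives
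$$\sum_{x>k}p_\psi(x)=\int_{k+1/2}^\infty p_\psi+\frac{p_\psi'(k+1/2)}{24}+O(n^{-3/2}).$$
Adding $\gamma p_\psi(k)$ shows that the conditional power is
$$\int_{k'}^\infty p_\psi-e(\gamma)p_\psi'(k')+O(n^{-3/2}).\tag{22}$$

Define $k^\circ$ by $\int_{k^\circ}^\infty p_0=\alpha$. Both $k'$ and $k^\circ$ lie within $O(\sqrt n)$ of the null center, where $p_0\asymp n^{-1/2}$. At $\psi=0$, (22) equals $\alpha$, so
$$k^\circ-k'=e(\gamma)\,p_0'(k^\circ)/p_0(k^\circ)+O(n^{-1})=O(n^{-1/2}).\tag{23}$$
By (21)–(23), the conditional power is
$$\beta^\circ(\psi,y_2)-e(\gamma)\,\psi\,p_\psi(k^\circ)+O(n^{-3/2}).\tag{24}$$

Put $\psi=t/\sqrt n$. At $|t|=\log n$ the conditional error probabilities are $O(n^{-\infty})$, by (2), and they decrease beyond these points. Also $Y_{n2}$ stays in a compact set except with exponentially small probability. We may therefore restrict to $|t|\le\log n$.

The first term of (24) is averaged and integrated as in Steps 3 and 4 of A.3. For the second, with $\sigma=\sigma(y_2)$,
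$$\psi p_\psi(k^\circ)=\frac{t\,\phi(z-\sigma t)}{n\sigma}+O(n^{-3/2}\log^Cn).$$
By the local limit theorem, the laws of $Y_{n2}$ under $(\psi,\mu)$ and $(0,\mu)$ differ by $o(1)$ in total variation, uniformly, and both concentrate at $\mu$. Finally,
$$\int_{-\infty}^0|t|\,\phi(z-\sigma t)\,dt=\frac{M_1(z)}{\sigma^2},\qquad \int_0^\infty t\,\phi(z-\sigma t)\,dt=\frac{M_1(-z)}{\sigma^2}.$$
The additions to $a_3$ and $\tilde a_3$ are thus $M_1(\pm z)\int g\,\sigma^{-3}E_{0,\mu}e(\gamma_n)\,d\mu$. This proves (ii).

**Step 3: The lattice term does not converge.** Let $d=1$ and $z\ne0$. An affine change reduces any lattice family to case (ii). By (23) and the expansion of $s$ in A.3,
$$-\gamma_n\equiv nK'(0)+z\sigma\sqrt n+C_0+o(1)\pmod 1$$
for a constant $C_0$. Choose an integer $q\ge1$ with $qK'(0)$ arbitrarily close to an integer. Along multiples of $q$, the increments of $nK'(0)+z\sigma\sqrt n$ modulo one are eventually small, of constant sign, and not summable. Hence every point of $[0,1]$ is a limit point of $\gamma_n$. Since $g(0)>0$, (5) and (13) show that the third coefficient of $\delta_n$ has no limit. Together with (i), this proves (iii). $\square$
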